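# How Fast Can a Fixed Preconditioner Generalize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amari et al. showed that a time-invariant preconditioner built from the population Fisher reaches the minimax rate in a number of steps logarithmic in the sample size $n$. We ask how fast the *best* time-invariant preconditioner is when it is combined with the best step sizes and momentum. We answer this for the bias term of overparameterized Gaussian regression under source and capacity conditions, where the minimax rate is $n^{-b}$. The answer has a phase transition at $b=1$. For $b\ge1$, the optimal risk after $t$ steps is $n^{-bt/(b+t)}$, up to a factor polynomial in $t$. Truncated natural gradient descent with unit step size attains it, and even coefficients chosen with knowledge of the teacher cannot improve the exponent. For every $b>0$, reaching the minimax rate takes $(\log n)^{\nu(b)+o(1)}$ steps. The exponent $\nu(b)$ is given by a determinantal variational formula, and $\nu(b)<1$ exactly when $b<1$. A time-varying preconditioner needs only $O(\log\log n)$ steps, so fixing the preconditioner has an exponential cost at every smoothness level.

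## 1 Introduction

Many optimizers choose a preconditioner $P$ once and then tune only scalars, as in

$$\theta_{i+1}=\theta_i-\eta_iP\nabla L(\theta_i)+\mu_i(\theta_i-\theta_{i-1}).\tag{1.1}$$

Learning rate schedules, momentum, line search and preconditioned conjugate gradients (PCG) all have this form. Gradient descent (GD) uses $P=I$, and natural gradient descent (NGD) uses the inverse population Fisher.

Amari et al. [ABG+21] studied how a time-invariant $P$ affects the population risk. They found the optimal $P$ for the stationary bias and for the stationary variance. At finite times they analyzed a particular choice, damped NGD. Their Theorem 8 shows that it reaches the minimax rate of kernel regression, up to logarithms, in $\Theta(\log n)$ steps, and they attribute the speedup to the bias term. This suggests a finite-time version of their optimality question:

> Over all fixed preconditioners and all scalar coefficients, how small can the bias be after $t$ steps?

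Classical lower bounds do not answer this, because they let an adversary choose the spectrum. Here the learner chooses it. The learner can place the eigenvalues in a few tight clusters at widely separated scales, which PCG exploits, and with infinite data one NGD step would suffice. Any obstruction must come from the gap between the sample Fisher and the population Fisher.

We show that the answer depends on one parameter $b$, the exponent of the minimax rate $n^{-b}$ under clean labels.

1. **Smooth teachers ($b\ge1$).** The optimal exponent after $t$ steps is exactly $bt/(b+t)$, and truncated NGD attains it (Section 3.1).
2. **Rough teachers ($b<1$).** A multiscale preconditioner with PCG reaches the minimax rate in $(\log n)^{\nu(b)+o(1)}$ steps, where $b\le\nu(b)<1$. No fixed preconditioner has a smaller exponent (Section 3.2).

Section 4 compares these results with time-varying preconditioners and states the random matrix inequality behind the lower bounds. All proofs are in Appendix A.

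## 2 Background and Related Works

**Preconditioning and Generalization.** Optimal stationary solutions were studied in [ABG+21, OR21]. Finite-time guarantees are known for specific preconditioners, including FALKON [RCR17] and EigenPro [MB17]. The closest lower bound we know is due to Wan and Fang [WF26]. It treats single-pass momentum SGD with a fixed preconditioner of the form identity plus low rank, nonincreasing step sizes and convex averaging, and it measures the rank that is needed. We treat full-batch methods and allow every positive semidefinite $P$ and arbitrary coefficients.

**Limits of First-Order Methods.** Worst-case bounds go back to [NY83]. The results of [CMW20, MW22] identify the optimal first-order method for a constant number of steps in the proportional limit. They do not resolve polynomially small risks or separate fixed from time-varying preconditioners. Conjugate gradients on a white Wishart matrix, which corresponds to a single cluster in our setting, was analyzed in [DT21]. Our upper bound for $b<1$ uses the classical idea of assigning roots of the residual polynomial to each cluster [AL86, KMS+22]. What is new is the optimization over the clusters and the matching lower bound.

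**Multilevel Approximation.** Wasilkowski and Woźniakowski [WW07] approximate a function by repeatedly estimating more coefficients of the residual from fresh samples; see also [Kri19]. Proposition 3 runs their scheme on a single dataset. We include it only for comparison.

## 3 Optimal Risk after $t$ Steps

We observe i.i.d. inputs $x_1,\dots,x_n\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, stacked in a matrix $X$, and clean labels $y=X\theta^*$. The training loss is $L(\theta)=\frac1{2n}\|y-X\theta\|^2$, the population risk is $R(\theta)=\|\theta-\theta^*\|_\Sigma^2$, and the population Fisher is $\Sigma$. We assume:

- **(A1) Proportional Overparameterization:** $2n\le d\le\gamma n$ for a constant $\gamma$.
- **(A2) Capacity and Source Conditions:** $\Sigma=\operatorname{diag}(j^{-s})$ and $\Sigma^{1/2}\theta^*=\Sigma^rh$ with $\|h\|\le1$, where $r,s>0$. We set $b=2rs$.

Constants $c,C$ depend only on $b$ and $\gamma$, and $n$ is sufficiently large. We use the whitened variables

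$$G=n^{-1/2}X\Sigma^{-1/2},\qquad D=\Sigma^{1/2}P\Sigma^{1/2},\qquad\beta=\Sigma^{1/2}\theta^*.$$

Then $G$ has i.i.d. $\mathcal N(0,1/n)$ entries, and (A2) says that $\beta\in\mathcal B=\{\beta:\sum_jj^b\beta_j^2\le1\}$.

A *method with fixed preconditioner* $P\succeq0$ starts at $\theta_0=0$ and takes $\theta_{i+1}$ in the span of $P\nabla L(\theta_0),\dots,P\nabla L(\theta_i)$. This includes (1.1). By induction,

$$\Sigma^{1/2}(\theta^*-\theta_t)=p(DG^\top G)\beta\quad\text{for some }p\in\mathcal P_t,$$

where $\mathcal P_t$ is the set of real polynomials of degree at most $t$ with $p(0)=1$. Our object of study is

$$\mathcal R_t=\inf_{D\succeq0}\ \sup_{\beta\in\mathcal B}\ \mathbb E\min_{p\in\mathcal P_t}\|p(DG^\top G)\beta\|^2.$$

The preconditioner may depend on $\Sigma,r,n,t$ and need not commute with $\Sigma$. The polynomial may depend on the data and on the teacher. Lower bounds on $\mathcal R_t$ therefore apply to every rule for choosing coefficients. Our upper bounds use implementable methods.

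No estimator has worst-case risk below $cn^{-b}$ (Appendix A.1). We fix a sufficiently large constant $C_\star$ and define

$$t_\star(n)=\min\{t:\mathcal R_t\le C_\star n^{-b}\}.$$

**Remark.** With noisy labels and label-independent coefficients, the clean-label risk is the bias term, so our lower bounds still apply. They matter when the noise is small. At a constant noise level the minimax rate is $n^{-b/(b+1)}$, and the bias can be brought to that order in one step.

### 3.1 Smooth Teachers: Truncated NGD is Optimal

Let $\Pi_k$ project onto the first $k$ coordinates. *Truncated NGD* uses $P=\Pi_k\Sigma^{-1}$, unit step size and no momentum.

**Theorem 1.** *Assume (A1–2) and $b\ge1$. For every $t\ge1$,*

$$(2t)^{-C}\,n^{-\frac{bt}{b+t}}\ \le\ \mathcal R_t\ \le\ C\,n^{-\frac{bt}{b+t}}.$$

*For each $\beta\in\mathcal B$, truncated NGD with $k=\lfloor cn^{t/(b+t)}\rfloor$ attains the upper bound with probability at least $1-n^{-b}$. Consequently,*

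$$c\,\frac{\log n}{\log\log n}\le t_\star(n)\le C\log n.$$

For a given number of steps, momentum, PCG and any reshaping of the spectrum thus gain at most a constant factor over truncated NGD. The parameter conditions of [ABG+21, Theorem 8] imply $2rs\ge1$, so that whole range lies in this phase.

### 3.2 Rough Teachers: Staircase Preconditioners are Faster

For a finite sequence $g=(g_0<g_1<\dots<g_L)$ of positive numbers with $L\ge1$, define the $L\times L$ matrix

$$\Gamma(g)_{ij}=\frac{\min(g_i,g_j)}{\sqrt{g_{i-1}g_{j-1}}},\qquad1\le i,j\le L,$$

and set

$$\nu(b)=\inf_{L,\,g}\ \frac{\log\det(I+b\,\Gamma(g))}{\log(g_L/g_0)}.\tag{3.1}$$

**Theorem 2.** *Assume (A1–2). For every $b>0$,*

$$t_\star(n)=(\log n)^{\nu(b)+o(1)}.$$

*PCG with a diagonal preconditioner attains risk $C_\star n^{-b}$ in this many steps, with probability at least $1-n^{-b}$ for each $\beta\in\mathcal B$. The function $\nu$ is continuous and equals $1$ for $b\ge1$. For $b<1$,*

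$$b\ \le\ \nu(b)\ \le\ \inf_{x>1}\frac{\log(1+bx)}{\log x}\ <\ 1.$$

The preconditioner in Theorem 2 makes $D$ a staircase with $O(\log\log n)$ levels. Within each level it is a multiple of the inverse Fisher. Across levels, apart from the lowest one, it follows $\Sigma^{r-1}$. For $r\le1$ this is one of the geometric interpolations between GD and NGD considered in [ABG+21]. In (3.1), the $g_\ell$ are the logarithmic heights of the levels, and the determinant counts the steps.

## 4 The Cost of a Fixed Preconditioner

### 4.1 Comparison with Time-Varying Preconditioners

**Proposition 3.** *Assume (A1–2) and let $\alpha=b/(b+1)$. Run truncated NGD with rank $k_i=\lfloor cn^{1-\alpha^i}\rfloor$ at step $i$. For each $\beta\in\mathcal B$, with probability at least $1-n^{-b}$,*

$$R(\theta_t)\le Cn^{-b(1-\alpha^t)}\qquad\text{for all }t\ge1.$$

*In particular, $\lceil\log\log n/\log(1+1/b)\rceil$ steps reach the minimax rate.*

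By Theorem 2, every fixed preconditioner needs exponentially more steps. For $b\ge1$ the gap already appears at the second step. For example, when $b=1$ the best fixed preconditioner gives the exponents $\frac12,\frac23,\frac34,\frac45,\dots$, whereas Proposition 3 gives $\frac12,\frac34,\frac78,\frac{15}{16},\dots$.

### 4.2 The Role of Sampling Fluctuations

Write $K=GDG^\top=\sum_{a=1}^n\lambda_au_au_a^\top$ with orthonormal $u_a$. Let $v=G\beta$ and $v_a=\langle u_a,v\rangle$. The normalized training residual of a polynomial $p$ is $Gp(DG^\top G)\beta=p(K)v$. For distinct indices $a_0,\dots,a_m$, put

$$\Delta_p(a_0,\dots,a_m)=\lambda_{a_1}\cdots\lambda_{a_m}\;p[\lambda_{a_0},\dots,\lambda_{a_m}],$$

where brackets denote divided differences.

A small residual forces $p$ to be small at the eigenvalues that carry the labels. The next result says that it also forces all divided differences of $p$ to be small, with constants that do not depend on $D$.

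**Proposition 4.** *Assume (A1). Fix $D\succeq0$, $\beta\ne0$ and $t\ge1$. With probability at least $0.9$, we have $\|G\|\le C$ and there is a set $I\subseteq[n]$, omitting at most $4(t+1)$ indices, with the following property. For all real polynomials $p$ of degree at most $t$ and all $0\le m\le t+1$,*

$$\sum_{\substack{a_0,\dots,a_m\in I\\ \text{distinct}}}v_{a_0}^2\,\Delta_p(a_0,\dots,a_m)^2\ \le\ \big((2t)^Cn\big)^m\,\|p(K)v\|^2.$$

Informally, this has two consequences. First, one root of $p$ reduces the loss on a group of $j$ directions by a factor of at best about $j/n$, so it pays to give the important directions their own small cluster. Second, the signal in those directions leaks into the other clusters unless its eigenvalue is much larger than theirs, and then the roots placed on the other clusters amplify it. The gain and the loss balance at $b=1$. Lemma 6 makes both effects precise.

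## 5 Discussion and Conclusion

We determined the optimal speed at which a fixed preconditioner can reduce the bias. For smooth teachers the simplest form of NGD is already optimal, while for rough teachers multiscale preconditioning helps. In both cases, changing the preconditioner during training helps exponentially more than tuning scalars.

The analysis uses Gaussian features and $d=O(n)$. It does not cover preconditioners computed from the training inputs, such as the sample Fisher. Two quantitative questions also remain open: whether the factor $\log\log n$ in Theorem 1 can be removed, and whether $\nu(b)$ has a closed form for $b<1$.

## A Proofs and Derivations

### A.1 Preliminaries

We use two standard Gaussian estimates. First, $\|G\|\le C$ with probability at least $1-e^{-n}$. Second, let $G'$ consist of $k\le n$ columns of $G$, let $B$ be a fixed symmetric matrix, and let $0<u\le n$. Bernstein's inequality and a net of the sphere give

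$$\Big\|G'^\top BG'-\frac{\operatorname{tr}B}nI\Big\|\le C\|B\|\sqrt{\frac{k+u}n}\quad\text{with probability at least }1-2e^{-u}.\tag{A.1}$$

The vector $\beta-p(DG^\top G)\beta$ lies in the range of $DG^\top$. This subspace has dimension at most $n$ and does not depend on $\beta$. Averaging over the first $2n$ coordinate vectors, scaled by $(2n)^{-b/2}$, gives

$$\mathcal R_t\ge\tfrac12(2n)^{-b}\qquad\text{for all }t.\tag{A.2}$$

The same bound holds for arbitrary estimators. Take $\beta$ uniform on the sphere of that radius in $\mathbb R^{2n}$. Reflecting its component in $\ker G\cap\mathbb R^{2n}$ preserves the data and the prior, and this component carries half of $\mathbb E\|\beta\|^2$.

Finally, $p\equiv1$ has risk at most $1$. A risk bound that holds with probability $1-n^{-b}$ therefore bounds $\mathcal R_t$ up to an additive $n^{-b}$.

### A.2 Proof of Proposition 3 and of the Upper Bound in Theorem 1

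Consider truncated NGD with nondecreasing ranks $k_i$ between $\lfloor cn^{1/(1+b)}\rfloor$ and $cn$. Let $e_i$ be the whitened error, so $e_0=\beta$. Beyond coordinate $k=k_i$, both $e_{i-1}$ and $e_i$ agree with $\beta$. If $G'$ denotes the first $k$ columns of $G$, then

$$\Pi_ke_i=(I-G'^\top G')\Pi_ke_{i-1}-G'^\top G(I-\Pi_k)\beta.$$

We have $\|(I-\Pi_k)\beta\|\le k^{-b/2}$, and $G$ at most doubles the norm of a fixed vector with probability $1-e^{-cn}$. Apply (A.1) with $u=k$ and take a union bound over $k$. With probability at least $1-n^{-b}$,

$$\|e_i\|\le C'\sqrt{k_i/n}\,\|e_{i-1}\|+C'k_i^{-b/2}\qquad\text{for all }i.$$

Choose $c$ so that $C'\sqrt c\le\frac12$. For the constant rank $\lfloor cn^{t/(b+t)}\rfloor$, unrolling gives $\|e_t\|^2\le Cn^{-bt/(b+t)}$.

For the ranks in Proposition 3, put $\epsilon_i=n^{-b(1-\alpha^i)/2}$. Since $b-\alpha=b\alpha$, we have $n^{-\alpha^i/2}\epsilon_{i-1}=\epsilon_i$. Hence $\|e_i\|/\epsilon_i\le\frac12\|e_{i-1}\|/\epsilon_{i-1}+C$, and these ratios stay bounded. ∎

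### A.3 Proof of Proposition 4

We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector or tensor. The following lemma is a vector-valued form of an inequality of Kane [Kan14]. Its iteration to higher derivatives appears in [KM22].

**Lemma 5.** *Let $F$ be a nonzero vector-valued polynomial of degree at most $\ell$, and let $Z$ be a standard Gaussian vector. Then $\mathbb P(|\nabla F(Z)|>x|F(Z)|)\le C\ell^2/x$ for all $x>0$, with $C$ absolute.*

**Proof.** Let $Z'$ and $\zeta$ be further independent standard Gaussian vectors, and set $h(\phi)=\langle\zeta,F(Z\cos\phi+Z'\sin\phi)\rangle$. Then $h(\phi)=e^{-i\ell\phi}Q(e^{i\phi})$ with $\deg Q\le2\ell$, so

$$|h'/h|\le\ell+\sum_{Q(z)=0}|e^{i\phi}-z|^{-1}.$$

Thus $|h'|>x|h|$ on a set of angles of measure at most $C\ell^2/x$. The law of $(h(\phi),h'(\phi))$ does not depend on $\phi$, so $\mathbb P(|h'(0)|>x|h(0)|)\le C\ell^2/x$.

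Given $Z$, the bilinear form $h'(0)=\zeta^\top\nabla F(Z)Z'$ has second moment $|\nabla F|^2$ and fourth moment at most $9|\nabla F|^4$. By Paley–Zygmund, $|h'(0)|\ge|\nabla F|/2$ with conditional probability at least $1/16$. Also $|h(0)|\le3|F|$ with conditional probability at least $0.99$. Both hold with conditional probability at least $1/20$, which proves the lemma. ∎

**Step 1. The Krylov space varies slowly.** Regard $K$ and $v$ as polynomials in $Z=\sqrt nG$. Let

$$\Omega=v\wedge Kv\wedge\dots\wedge K^{t'}v,$$

where $t'\le t$ is maximal such that $\Omega$ is not identically zero. Fix $p$ of degree at most $t$ and put $f=p(K)v$. Then

$$\Omega\wedge f\equiv0.\tag{A.3}$$

This is clear if $t'=t$. If $t'<t$, the span of the factors is $K$-invariant wherever $\Omega\ne0$, and (A.3) follows again.

The degree of $\Omega$ is at most $(t+1)^2$. Apply Lemma 5 to each nonzero $\nabla^i\Omega$ with $i\le t$. With probability at least $0.9$,

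$$\|G\|\le C,\qquad\Omega\ne0,\qquad|\nabla^i\Omega|\le A_0^i|\Omega|\quad(i\le t+1),\tag{A.4}$$

where $A_0=C(t+1)^5$. This event does not involve $p$, and we fix a realization in it.

Let $\Pi$ project onto the span of the factors of $\Omega$, and put $I=\{a:|\Pi u_a|^2\le\frac14\}$. Since $\operatorname{tr}\Pi\le t+1$, the set $I$ omits at most $4(t+1)$ indices. If $w\in\operatorname{span}(u_a,u_{a'})$ with $a,a'\in I$, then $|\Pi w|^2\le|w|^2/2$. Hence

$$|\Omega\wedge w|^2\ge\tfrac12|\Omega|^2|w|^2.\tag{A.5}$$

**Step 2. Derivatives along a path.** Take distinct $a_0,\dots,a_m\in I$ with $m\ge1$. Put $M_i=u_{a_{i-1}}u_{a_i}^\top$ and $M=\sum_{i=1}^ms_iM_i$. At the point $Z+MZ$, the polynomial $f$ equals

$$p\big((\mathrm{Id}+M)K(\mathrm{Id}+M)^\top\big)(\mathrm{Id}+M)v.$$

For $E\subseteq[m]$, let $\partial_E$ denote the mixed derivative in $(s_i)_{i\in E}$ at $s=0$.

In the eigenbasis, $K$ preserves each index, $M_i^\top$ moves $a_{i-1}$ to $a_i$, and $M_i$ moves $a_i$ to $a_{i-1}$. A term of $\partial_Ef$ is therefore a walk on the path $a_0,\dots,a_m$ that uses each edge of $E$ exactly once and no other edge. Such a walk cannot turn around. So $\partial_Ef=0$ unless $E$ is empty or an interval, and $\partial_{[m]}f\in\operatorname{span}(u_{a_0},u_{a_m})$.

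The walks from $a_0$ to $a_m$ use only transposed factors, so their contribution is the same as in $p(K+KM^\top)v$. For $p(x)=x^\ell$, it is $v_{a_0}\lambda_{a_1}\cdots\lambda_{a_m}$ times the complete homogeneous symmetric polynomial of degree $\ell-m$ in $\lambda_{a_0},\dots,\lambda_{a_m}$. That polynomial is the divided difference of $x^\ell$, as in Opitz's formula [Opi64]. By linearity,

$$\langle u_{a_m},\partial_{[m]}f\rangle=v_{a_0}\Delta_p(a_0,\dots,a_m).\tag{A.6}$$

**Step 3. Summing over paths.** Let $S_0=|f|^2$. For $m\ge1$, let $S_m$ be the sum of $|\partial_{[m]}f|^2$ over all such paths. Apply $\partial_{[m]}$ to (A.3), then use (A.5) and Cauchy–Schwarz:

$$|\Omega|^2|\partial_{[m]}f|^2\le2m^2\sum_E|\partial_{[m]\setminus E}\Omega|^2\,|\partial_Ef|^2.$$

The sum has at most $m^2$ terms, namely the empty set and the proper subintervals of $[m]$.

Fix $E$ with $|E|=i$. The vector $\partial_Ef$ depends only on the vertices of that subpath. Given those vertices, the others are determined by $(M_j)_{j\notin E}$. The matrices $u_au_{a'}^\top$ form an orthonormal basis, and the map $M\mapsto MZ$ has norm $\|Z\|$. Summing over the other vertices therefore gives

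$$\sum|\partial_{[m]\setminus E}\Omega|^2\le\|Z\|^{2(m-i)}|\nabla^{m-i}\Omega|^2.$$

By (A.4), $S_m\le2m^4\max_{i<m}(CnA_0^2)^{m-i}S_i$. Induction yields $S_m\le((2t)^Cn)^mS_0$, and (A.6) completes the proof. The case $m=0$ is immediate. ∎

### A.4 Locating the Roots

Write $p(x)=\prod_i(1-x/z_i)$, with complex roots listed by multiplicity. Given $t$, define

$$\omega_i=2\log|z_i|,\qquad H=2\log(8t),\qquad N(w)=\{i:|\omega_i-w|\le H\},\qquad\Phi(w)=\sum_i(w-\omega_i)_+.$$

Thus $N(w)$ lists the roots near scale $e^{w/2}$, and $\Phi(w)$ measures the amplification caused by smaller roots.

**Lemma 6.** *Let $1\le T\le t$ and $A=(2t)^{C_0}$, where $C_0$ is a large constant; in particular $\log A\ge6H$. Let $\rho>0$, and let $\mathcal J$ be a nonempty set of at most $t+1$ numbers $j\in[A,n/A]$ with $A\rho j^b\le1$.*

*If $\mathcal R_T<\rho/2$, then there exist $p\in\mathcal P_T$ and reals $(w_j)_{j\in\mathcal J}$ such that $q_j:=|N(w_j)|\ge1$ and, for all $j,j'\in\mathcal J$,*

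$$\Phi(w_j)\le\log(\rho j'^b)+(q_j+1)\log\frac{An}j+(w_{j'}-w_j)_+.\tag{A.7}$$

*If moreover $N(w_{j'})\subseteq N(w_j)$, then*

$$\Phi(\min(w_j,w_{j'}))\le\log(\rho j'^b)+q_j\log\frac{An}j.\tag{A.8}$$

**Proof.** Fix a $D$ whose worst-case expected risk is below $\rho/2$.

**Step 1. A teacher with mass at every scale.** Let $B$ be a large constant. Take

$$\beta=\sum_{j\in\mathcal J}c_j\zeta_j,\qquad\zeta_j\sim\mathcal N(0,\Pi_{\lceil Bj\rceil})\text{ independent},\qquad c_j^2=\frac{\lceil Bj\rceil^{-b-1}}{10(t+1)}.$$

By Markov's inequality, $\beta\in\mathcal B$ with probability at least $0.9$. With probability tending to one, $\|G\|\le C$ and every column of $G$ has squared norm at least $\frac12$.

Condition on such a $G$ and on all components of $\beta$ except $\zeta_j$. Each $v_a/c_j$ is Gaussian with variance at most $C$, and these variances sum to at least $Bj/2$. A Gaussian $Y$ with any mean satisfies $\mathbb E\min(Y^2,1)\ge c\min(\operatorname{Var}Y,1)$. So for large $B$, the variable

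$$\psi=\sum_a\min(v_a^2/c_j^2,1)$$

has mean at least $9j$. Since $\sqrt\psi$ is $\|G\|$-Lipschitz in $\zeta_j$, its variance is at most $C$. Chebyshev's inequality gives $\mathbb P(\psi<2j)\le C/j\le C/A$.

Hence, with probability at least $0.9$,

$$\sum_{a\notin V}v_a^2\ge jc_j^2\ge\frac{c\,j^{-b}}t\qquad\text{for all }j\in\mathcal J\text{ and all }V\subseteq[n]\text{ with }|V|\le j.\tag{A.9}$$

By Fubini, for some $\beta\in\mathcal B$, both (A.9) and the conclusion of Proposition 4 hold with probability at least $0.7$. For this $\beta$, with probability greater than $\frac12$ some $p\in\mathcal P_T$ has risk at most $\rho$. Fix a realization in both events and such a $p$. Then $|p(K)v|^2\le C\rho$.

**Step 2. Choosing windows.** Let $A_1=(2t)^{C_1}$, with $C_1$ large but much smaller than $C_0$. For $a\in I$, define

$$S(a)=\sum_{m=0}^{t+1}(A_1n)^{-m}\sum_{\substack{a_1,\dots,a_m\in I\setminus\{a\}\\ \text{distinct}}}\Delta_p(a,a_1,\dots,a_m)^2.$$

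Proposition 4 gives $\sum_{a\in I}v_a^2S(a)\le Ct\rho$. For each $j\in\mathcal J$, at least $j/2$ indices of $I$ satisfy

$$S(a)\le A_1\rho j^b.\tag{A.10}$$

Otherwise, taking $V$ to consist of these indices and $[n]\setminus I$ would contradict (A.9).

Next let $\xi=e^{w/2}$ and $|z-\xi|\le\xi/(2t)$. For $i\notin N(w)$, the triangle inequality gives $|1-z/z_i|\ge(1-\frac5{8t})\max(1,\xi/|z_i|)$. Therefore, for every $N\supseteq N(w)$,

$$\prod_{i\notin N}|1-z/z_i|\ge\frac38\prod_{i\notin N}\max(1,\xi/|z_i|).\tag{A.11}$$

An index satisfying (A.10) has $p(\lambda_a)^2\le A_1/A\le\frac1{10}$. So $\lambda_a>0$, and by (A.11) it is within a factor $8t$ of some $|z_i|$. These eigenvalues are covered by $Ct^3$ windows of the form $[\xi,\xi(1+\frac1{4t})]$.

Choose a window containing the most of them, and let $W_j$ be the corresponding set of indices. Then $|W_j|\ge2j/A_1\ge2(t+2)$. Put $\xi_j=\min_{a\in W_j}\lambda_a$ and $w_j=2\log\xi_j$. By construction, $N(w_j)\ne\emptyset$.

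**Step 3. Choosing nodes.** Fix $j,j'$ and $a_0\in W_{j'}$. Abbreviate

$$\xi=\xi_j,\qquad\xi'=\xi_{j'},\qquad\eta=A_1\rho j'^b,\qquad Q=A_1^2n/j.$$

Draw distinct $a_1,\dots,a_{t+1}$ uniformly from $W_j\setminus\{a_0\}$. There are at least $(j/A_1)^m$ choices for the first $m$ of them. So the mean of $\sum_mQ^{-m}\Delta_p(a_0,\dots,a_m)^2$ is at most $S(a_0)\le\eta$. For some choice, the nodes $y_i=\lambda_{a_i}$ therefore satisfy

$$\xi^m\,|p[y_0,\dots,y_m]|\le\sqrt{\eta Q^m},\qquad0\le m\le t+1.\tag{A.12}$$

**Step 4. Dividing out the distant roots.** Let $N=N(w_j)$ and $q=|N|$. Factor $p=p_NF$, where $p_N=\prod_{i\in N}(1-x/z_i)$. The $q$-th divided difference of $p_N=p\cdot(1/F)$ is its leading coefficient. The Leibniz rule for divided differences gives

$$\prod_{i\in N}|z_i|^{-1}\le\sum_{m=0}^q|p[y_0,\dots,y_m]|\;|(1/F)[y_m,\dots,y_q]|.\tag{A.13}$$

Suppose $N(w_{j'})\subseteq N$. Then $\xi$ and $\xi'$ are within a factor $(8t)^2$ of each other. Let $\mathcal D$ be the union of the discs $|z-\xi|\le\xi/(2t)$ and $|z-\xi'|\le\xi'/(2t)$. By (A.11), $F$ has no zeros in $\mathcal D$. Every node is at distance at least $\min(\xi,\xi')/(4t)$ from $\partial\mathcal D$, so Cauchy's formula gives

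$$|(1/F)[y_m,\dots,y_q]|\le\frac{(2t)^{Cq}\,\xi^{m-q}}{\min_{\mathcal D}|F|}.$$

Combining this with (A.12) and (A.13),

$$\min_{\mathcal D}|F|\cdot\prod_{i\in N}\frac\xi{|z_i|}\le(2t)^{Cq}\sqrt{\eta Q^q}.$$

For $i\in N$ we have $\xi/|z_i|\ge\frac1{8t}\max(1,\xi/|z_i|)$. By (A.11), the left side is thus at least $\frac38(8t)^{-q}e^{\Phi(\min(w_j,w_{j'}))/2}$. Since $q\ge1$, this proves (A.8) for large $C_0$.

For general $j'$, use the identity

$$p[y_1,\dots,y_{m+1}]=p[y_0,\dots,y_m]+(y_{m+1}-y_0)\,p[y_0,\dots,y_{m+1}].$$

With (A.12), it gives

$$\xi^m|p[y_1,\dots,y_{m+1}]|\le3\max(1,\xi'/\xi)\sqrt{\eta Q^{m+1}}\qquad(m\le t).$$

Repeating the preceding argument with the nodes $y_1,\dots,y_{q+1}$ and the single disc around $\xi$ proves (A.7). ∎

### A.5 Proof of Theorem 1

It remains to prove the lower bound. Put $\kappa=\frac b{b+t}\log n$, so that $n^{-bt/(b+t)}=e^{-t\kappa}=n^{-b}e^{b\kappa}$. Take $A$ from Lemma 6. If $e^\kappa<A^2$, the claim follows from (A.2). We may therefore assume $e^\kappa\ge A^2$, and in particular $\kappa\ge3H$. Set

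$$\rho=A^{-b-1}e^{-t\kappa},\qquad j_l=A\max(1,ne^{-(l+1)\kappa}),\qquad l=0,\dots,t.$$

Then $j_l\in[A,n/A]$ and $\rho j_l^b=A^{-1}\max(e^{-t\kappa},e^{-bl\kappa})$. Since $b\ge1$,

$$\log\frac{An}{j_l}\le(l+1)\kappa,\qquad\log(\rho j_l^b)\le-l\kappa-6H.\tag{A.14}$$

This is the only use of $b\ge1$.

Suppose $\mathcal R_t<\rho/2$, and apply Lemma 6. Write $w_l$ for $w_{j_l}$, and put $N_l=N(w_l)$ and $U_l=N_0\cup\dots\cup N_l$, with $U_{-1}=\emptyset$.

Since $p$ has at most $t$ roots, there is a least $M\le t$ with $|U_M|\le M$. As $N_0\ne\emptyset$, we have $M\ge1$. Minimality gives

$$|U_{l-1}|\ge l\quad(l\le M),\qquad|U_{M-1}|=M,\qquad N_M\subseteq U_{M-1}.$$

Define $\delta_i=(w_M-\omega_i)_+$ and $\varphi(T)=(M-1-T)\kappa$.

**Step 1. Earlier roots lie far below $w_M$.** We show by induction that for $l<M$,

$$\min_{i\in U_l}\delta_i\ge\varphi(|U_l|)+4H,\qquad\sum_{i\in U_l}\delta_i\ge|U_l|\,\big(\varphi(|U_l|)+5H\big).\tag{A.15}$$

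Let $T=|U_{l-1}|$ and $q=|U_l|-T$. There is nothing to prove if $q=0$, so assume $q\ge1$.

*Case 1: $N_l$ meets $U_{l-1}$.* Each new root has $\omega_i$ within $2H$ of that of an old root. Hence

$$\delta_i\ge\varphi(T)+2H\qquad(i\in U_l\setminus U_{l-1}).\tag{A.16}$$

This is at least $\varphi(T+q)+5H$, and (A.15) follows.

*Case 2: $N_l$ is disjoint from $U_{l-1}$.* Then $q=|N_l|$. Put $u=(w_M-w_l)_+$. The induction hypothesis, (A.7), (A.14) and $l\le T$ give

$$T\big(\varphi(T)+5H-u\big)\le\Phi(w_l)\le-M\kappa-6H+(q+1)(T+1)\kappa+u.$$

Since $M+T(M-1-T)=(T+1)(M-T)$, this rearranges to

$$u\ge\varphi(T+q)+5H+\frac H{T+1}.$$

Each new root has $\delta_i\ge u-H$. This proves the first part of (A.15), and also the second part when $T=0$. When $T\ge1$, the new roots fall short of the required average by at most $qH$ in total. The old roots exceed it by at least $Tq\kappa\ge qH$ in total. So (A.15) holds.

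**Step 2. Contradiction.** Let $l<M$ be the first index for which $N_l$ meets $N_M$, and take $i\in N_l\cap N_M$. This root is new at stage $l$ and has $\delta_i\le H$. By (A.15), $\varphi(|U_l|)<0$, so $|U_l|=M$.

Case 1 cannot occur at stage $l$, because (A.16) with $T\le M-1$ would give $\delta_i\ge2H$. Therefore $N_M\subseteq U_l\setminus U_{l-1}=N_l$, and $M=T+q$ with $q=|N_l|$. Also $|w_M-w_l|\le2H$.

Now (A.15) at stage $l-1$, together with (A.8) and (A.14), gives

$$T(q-1)\kappa\le\Phi(\min(w_l,w_M))\le-M\kappa-6H+q(T+1)\kappa=T(q-1)\kappa-6H.$$

This is impossible, so $\mathcal R_t\ge\rho/2$.

Finally, $\mathcal R_t\le C_\star n^{-b}$ forces $\frac{b^2}{b+t}\log n\le C\log(2t)$, and hence $t\ge c\log n/\log\log n$. The upper bound with $t=\lceil\log n\rceil$ gives the other estimate on $t_\star$. ∎

### A.6 Proof of Theorem 2

**Step 1. Properties of $\nu$.** Given $g$, define

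$$\bar q_0=1,\qquad\bar q_\ell=\frac b{g_{\ell-1}}\Big(\bar q_0\,g_\ell+\sum_{1\le i<\ell}\bar q_i(g_\ell-g_i)\Big).\tag{A.17}$$

The matrix $(\min(g_i,g_j))$ is a Brownian covariance, so $\Gamma(g)\succ0$. Its principal minor on $\ell_1<\dots<\ell_m$ is $g_{\ell_1}\prod_{i\ge2}(g_{\ell_i}-g_{\ell_{i-1}})$. Expand $\det(I+b\Gamma)$ in principal minors and group them by their largest index. This gives

$$\det(I+b\,\Gamma(g))=\bar q_0+\dots+\bar q_L.\tag{A.18}$$

Let $x_\ell=g_\ell/g_{\ell-1}$. By (A.17), adding $\bar q_\ell$ multiplies the partial sum by at least $1+b(x_\ell-1)\ge x_\ell^{\min(b,1)}$. Hence $\nu(b)\ge\min(b,1)$.

Taking $L=1$ gives $\nu(b)\le\inf_{x>1}\log(1+bx)/\log x$. This is at most $1$ for every $b$. For $b<1$ it is less than $1$, as any $x>1/(1-b)$ shows.

For $b'<b$, Bernoulli's inequality applied to the eigenvalues of $\Gamma$ gives $(b'/b)\nu(b)\le\nu(b')\le\nu(b)$. So $\nu$ is continuous.

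**Step 2. Lower bound.** Let $t=\lceil\log n\rceil$ and $T=t_\star(n)$. Since $\nu\le1$, we may assume $T\le t$. Put

$$\rho=3C_\star n^{-b},\qquad U=\log A\asymp\log\log n,\qquad m_0=\lceil\max(1,2/b)\,U\rceil.$$

Apply Lemma 6 to the numbers $j=ne^{-m}$, for integers $m_0\le m\le\log n-U$. These satisfy $\log(\rho j^b)\le U-bm\le-U$. Write $w(m)$ and $q(m)$ for $w_j$ and $q_j$, and let $q_0=q(m_0)$. After a common translation of all $w(m)$ and $\omega_i$, we may assume $w(m_0)=0$.

Use (A.7) with $j=ne^{-m_0}$ and $\Phi\ge0$, and use (A.8) with $j=j'$. They give

$$w(m)_+\ge bm-Cq_0U,\qquad\Phi(w(m))\le q(m)(m+U).\tag{A.19}$$

Fix $\varepsilon\in(0,1)$. Set $g_0=q_0U^2$, and define recursively

$$m_\ell=\lceil(1+2\varepsilon)g_{\ell-1}/b\rceil,\qquad g_\ell=w(m_\ell),\qquad q_\ell=q(m_\ell),$$

for as long as $m_\ell\le\log n-U$. For large $n$, (A.19) gives $g_\ell\ge(1+\varepsilon)g_{\ell-1}$. The recursion therefore stops at some $L\ge0$ with $g_L\ge c\log n$.

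All gaps are at least $\varepsilon U^2$, which is much larger than $H$. So $N(0),N(g_1),\dots,N(g_L)$ are disjoint, and

$$\Phi(g_\ell)\ge(1-\varepsilon)\Big(q_0g_\ell+\sum_{1\le i<\ell}q_i(g_\ell-g_i)\Big).$$

Also $m_\ell+U\le(1+3\varepsilon)g_{\ell-1}/b$. By (A.19) and induction, $q_\ell/q_0$ is at least the solution of (A.17) with $b$ replaced by $b'=b(1-\varepsilon)/(1+3\varepsilon)$. Using (A.18) and $\nu\le1$,

$$T\ge\sum_{\ell=0}^Lq_\ell\ge q_0\Big(\frac{g_L}{g_0}\Big)^{\nu(b')}\ge\Big(\frac{c\log n}{U^2}\Big)^{\nu(b')}.$$

Letting $n\to\infty$ and then $\varepsilon\to0$ proves the lower bound.

**Step 3. The staircase.** Fix $b'>b''>b$ and $\varepsilon>0$. Choose a finite sequence whose ratio in (3.1), with parameter $b'$, is at most $\nu(b')+\varepsilon$. Repeat its consecutive ratios periodically, and scale so that $g_0=\log\log n$. Stop at the first $L$ with $g_L>b\log n$. Then $g_L=O(\log n)$, and the smallest gap $g_\ell-g_{\ell-1}$ tends to infinity.

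The matrix $\Gamma$ is invariant under scaling, so each full period contributes the same diagonal block. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus

$$\det(I+b'\Gamma(g))=O\big((\log n)^{\nu(b')+\varepsilon}\big).\tag{A.20}$$

Set $k_0=\lfloor cn\rfloor$, and $k_\ell=\lfloor ne^{-g_{\ell-1}/b}\rfloor$ for $1\le\ell\le L+1$, so that $k_{L+1}=0$. Level $\ell$ consists of the coordinates $k_{\ell+1}<j\le k_\ell$. Let $D$ be diagonal, with value $d_0=1$ on level $0$, value $d_\ell=e^{g_\ell/2}$ on level $\ell\ge1$, and value $0$ beyond $k_0$.

On level $\ell$ we have $e^{-g_\ell}\le(j/n)^b$. Writing $\beta_\le$ for the first $k_0$ coordinates of $\beta$ and $\beta_>$ for the rest, this gives

$$\|D^{-1}\beta_\le\|^2\le e^{g_0}n^{-b}.\tag{A.21}$$

Let $G'$ be the first $k_0$ columns of $G$. For small $c$, with probability $1-e^{-\Omega(n)}$, we have $\|G'^\top G'-I\|\le0.1$ and $\|G\beta_>\|\le Cn^{-b/2}$. By the min–max principle, the nonzero eigenvalues of $K$ then form clusters in the intervals $[0.9d_\ell,1.1d_\ell]$.

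**Step 4. Widths of the clusters.** We claim that cluster $\ell\ge1$ has length at most $Cd_\ell\tau_\ell$, where $\tau_\ell^2=(k_\ell+\log^2n)/n$.

Rescale so that $d_\ell=1$. Let $G_\ell$ be the columns of level $\ell$, and put $K'=K-G_\ell G_\ell^\top$, which is independent of $G_\ell$. On the event of Step 3, $K'$ has no eigenvalue in $[\frac12,2]$. Condition on any $K'$ with this property.

Apply (A.1) with $B=(\lambda-K')^{-1}$ and $u=\log^2n$ on a $1/n$-net of $[0.9,1.1]$. With failure probability $O(ne^{-\log^2n})$, uniformly on this interval,

$$\|G_\ell^\top(\lambda-K')^{-1}G_\ell-m(\lambda)I\|\le C\tau_\ell,\qquad m(\lambda)=\tfrac1n\operatorname{tr}(\lambda-K')^{-1}.$$

If $\lambda$ is an eigenvalue of $K$, then $G_\ell^\top(\lambda-K')^{-1}G_\ell$ has eigenvalue $1$, so $|m(\lambda)-1|\le C\tau_\ell$. At least half the eigenvalues of $K'$ vanish, so $m'\le-\frac13$ on the interval. This proves the claim. The total failure probability in Steps 3 and 4 is less than $n^{-b}$.

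**Step 5. The polynomial.** Let $\zeta_0=1$, and let $\zeta_\ell$ be any eigenvalue in cluster $\ell\ge1$. Put

$$p(x)=\prod_{\ell=0}^L(1-x/\zeta_\ell)^{t_\ell}.$$

Here $t_0=\lceil g_0\rceil$, and for $\ell\ge1$, $t_\ell$ is the least integer with

$$\frac{t_\ell\,g_{\ell-1}}{b''}\ge g_0+(t_0+1)(g_\ell+1)+\sum_{1\le i<\ell}t_i(g_\ell-g_i+1).\tag{A.22}$$

For $\lambda$ in cluster $\ell\ge1$, we have $\lambda^2\le e^{g_\ell+1}$, and the factors satisfy

$$(1-\lambda/\zeta_i)^2\le\begin{cases}e^{g_\ell+1},&i=0,\\ e^{g_\ell-g_i+1},&1\le i<\ell,\\ C\tau_\ell^2\le e^{-g_{\ell-1}/b''},&i=\ell,\\ 1,&i>\ell.\end{cases}$$

The third line holds for large $n$ because $\log\log n\le g_{\ell-1}\le b\log n$. On cluster $0$, we have $|p|\le10^{-t_0}$. Hence $\lambda^2p(\lambda)^2\le e^{-g_0}$ and $|p(\lambda)|\le1$ on the whole spectrum of $K$.

Now $G'\beta_\le=Kw$ for $w=G'(G'^\top G')^{-1}D^{-1}\beta_\le$, and (A.21) gives $\|w\|^2\le2e^{g_0}n^{-b}$. Therefore

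$$\|p(K)G\beta\|\le e^{-g_0/2}\|w\|+\|G\beta_>\|\le Cn^{-b/2}.$$

PCG minimizes the training loss over the Krylov space. After $\deg p$ steps, its whitened error $e$ thus satisfies $\|Ge\|\le Cn^{-b/2}$. Since $e_>=\beta_>$ and $G'^\top G'\succeq0.9I$, we conclude that $\|e\|^2\le Cn^{-b}$. This constant does not depend on the chosen sequence.

It remains to count the steps. Since $t_0$ and the smallest gap tend to infinity, the choice (A.22) implies, for large $n$,

$$t_\ell\le\frac{b'}{g_{\ell-1}}\Big(t_0g_\ell+\sum_{1\le i<\ell}t_i(g_\ell-g_i)\Big).$$

By (A.17), (A.18) and (A.20),

$$\deg p\le t_0\det(I+b'\Gamma(g))\le(\log n)^{\nu(b')+\varepsilon+o(1)}.$$

Letting $b'\downarrow b$ and $\varepsilon\downarrow0$ completes the proof. ∎
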